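\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,bm}

\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}{\bm{\sigma}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sP}{\#\mathrm{P}}
\newcommand{\PsP}{\mathrm{P}^{\#\mathrm{P}}}
\newcommand{\coNPPP}{\mathrm{coNP}^{\mathrm{PP}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{frontmatter}

\title{The parity security with independent bits is universal in the distributed information market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the computational power of the distributed information market with exact prices and myopic Bayesian players.
When the security and the prior are given by circuits, the equilibrium price is computable in polynomial time with a $\sP$ oracle.
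We prove that the parity security with independent bits attains this bound, even when all biases lie in an arbitrarily short fixed interval.
For suitable priors and states, it answers one oracle query per round and reproduces the equilibrium price of any market given by circuits.
For the same parity markets, deciding whether a given prior yields the true value in all states is $\coNPPP$-complete.
If the biases may approach $0$ and $1$, convergence is $\PsP$-hard to decide even at a state of constant prior probability.
\end{abstract}

\begin{keyword}
Distributed information market; Common knowledge equilibrium; Counting complexity
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}
Agents who share a prior cannot hold different posteriors once these posteriors are common knowledge \cite{Aum1976}.
On a finite state space they arrive at agreement by announcing their posteriors repeatedly \cite{GeaPol1982}, and it is enough to announce the average of their expectations \cite{McKPag1986,NBGMP1990}.
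These theorems do not say how much computation the agents perform on the way.
Aaronson showed that approximate agreement with high probability has a cost independent of the amount of private information \cite{Aar2005}.
H\k{a}z{\l}a et al.\ showed that Bayesian reasoning on a network is NP-hard, and PSPACE-hard when actions are binary \cite{HJMRa,HJMRb}.
Their hard instances are written into the network, and an agent has to reason about announcements that she does not hear.
In a market, by contrast, everyone hears the same single number.

Feigenbaum et al.\ modeled such a market as a device that computes a Boolean function of privately held bits \cite{FFPS2005}.
They proved that it succeeds for all priors exactly when the function is a weighted threshold function, and they left open the cost of the players' computations.
Ueda asked what the market can compute when success for all priors is not demanded \cite{Ued2020}.
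He found that the parity function is computed in two rounds if the bits are independent with a common nonzero bias.
He also raised the problem of describing the priors that are appropriate for a given security, and pointed to the cost of Bayesian updating.

We show that the full power of the model is already present in this parity market, as soon as the biases are allowed to differ slightly.
Throughout, prices are exact and players are myopic and truthful.
There are three main results.
\begin{enumerate}
\item Fix any open interval $I\subset(0,1)$.
A polynomial-time computation with $T$ queries to a $\sP$ oracle is carried out in $T+2$ rounds by a parity market with independent bits whose biases lie in $I$.
The prior is the program, a specially constructed state is the input, and the equilibrium price is the output.
Conversely, $t$ rounds of any market given by circuits need only $t$ queries.
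Hence these parity markets reproduce the equilibrium price of every market given by circuits, whatever its security and correlations.
\item If the biases may range over $(0,1)$, convergence to the true value is $\PsP$-hard to decide even at a state whose prior probability exceeds an absolute constant.
\item Deciding whether an independent prior makes the parity market converge to the true value in all states is $\coNPPP$-complete, again for biases in any fixed $I$.
Unless the polynomial hierarchy collapses, no criterion in that hierarchy describes the appropriate priors, even for this one security.
\end{enumerate}
All three results concern worst-case priors.
They rest on the fact that a single clearing price can turn an independent prior into the exactly uniform distribution on the $0$-$1$ solutions of an arbitrary integer linear system.

Sections \ref{sec:model} and \ref{sec:previous} give the model and the known results that we use.
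Section \ref{sec:first} analyzes the first clearing price.
The three main results are proved in sections \ref{sec:price}, \ref{sec:constant} and \ref{sec:priors}, and section \ref{sec:discussion} discusses their scope.

\section{Model}
\label{sec:model}
We use the model of Ref.~\cite{FFPS2005} in the notation of Ref.~\cite{Ued2020}.
Player $i\in\{1,\dots,N\}$ observes the coordinate $\sigma_i$ of the true state $\bs\in\{1,-1\}^N$.
The payoff function $g:\{1,-1\}^N\to\{1,-1\}$ and the prior $\mathcal{P}$ are common knowledge, and $\bs$ lies in the support $\cS^0$ of $\mathcal{P}$.
Let $\E_t$ denote expectation under $\mathcal{P}$ conditioned on $\cS^t$.
The bids, the clearing prices and the sets of publicly possible states evolve by
\begin{gather}
 b_{i,t}(\bs)=\E_t\left[g(\hat{\bs})\mid\hat{\sigma}_i=\sigma_i\right],\qquad
 c_{t+1}(\bs)=\frac{1}{N}\sum_{i=1}^N b_{i,t}(\bs),\\
 \cS^{t+1}=\left\{\hat{\bs}\in\cS^t : c_{t+1}(\hat{\bs})=c_{t+1}(\bs)\right\}.
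\end{gather}
If $y$ is any two-valued encoding of the bit of player $i$, then on $\cS^t$
\begin{equation}
 b_{i,t}=\E_t[g]+\frac{\Cov_t(g,y)}{\Var_t(y)}\left(y-\E_t[y]\right),
 \label{eq:bid}
\end{equation}
where the last term is omitted if $y$ is constant.
In particular, $c_{t+1}$ is an affine function on $\cS^t$.

We call a market \emph{succinct} if $g$ is given by a Boolean circuit and $\mathcal{P}$ is proportional to a nonnegative integer weight computed, in binary, by another circuit.
A \emph{parity market} is the special case
\begin{equation}
 g(\bs)=\prod_{i=1}^N\sigma_i,\qquad \mathcal{P}(\bs)=\prod_{i=1}^N\frac{1+m_i\sigma_i}{2},
\end{equation}
with rational biases $m_i\in(0,1)$.
It is specified by the list of its biases.

Recall that $\sP$ is the class of functions that count the strings of polynomial length passing a polynomial-time test \cite{Val1979}, and that PP is its decision version.
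The two are interchangeable as oracles.
Completeness always refers to polynomial-time many-one reductions.

\section{Previous studies}
\label{sec:previous}
The process always ends in a common knowledge equilibrium.
\begin{theorem}[Refs.~\cite{McKPag1986,NBGMP1990,FFPS2005}]
\label{thm:equilibrium}
We have $\cS^t=\cS^N$ for $t\geq N$.
On $\cS^N$ the bit of every player is uncorrelated with $g$, and all bids equal the equilibrium price $c_\infty=c_{N+1}=\E_N[g]$.
\end{theorem}
Indeed, the affine dimension of $\cS^t$ drops until the price is constant on $\cS^t$.
At that point Eq.~\eqref{eq:bid} gives $0=N\Cov_t(g,c_{t+1})=\sum_i\Cov_t(g,\sigma_i)^2/\Var_t(\sigma_i)$.

Two results say when the equilibrium price is the true value.
\begin{theorem}[Feigenbaum et al.~\cite{FFPS2005}]
The equality $c_\infty(\bs)=g(\bs)$ holds for all priors and all states in their supports if and only if $g$ is a weighted threshold function.
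\end{theorem}
\begin{theorem}[Ueda~\cite{Ued2020}]
\label{thm:ueda}
In a parity market with $m_1=\dots=m_N$, we have $c_t(\bs)=g(\bs)$ for all $\bs$ and all $t\geq2$.
\end{theorem}
From complexity theory we need the following complete problem.
\begin{theorem}[Littman et al.~\cite{LGM1998}; see also Ref.~\cite{Tor1991}]
\label{thm:emajsat}
It is $\mathrm{NP}^{\mathrm{PP}}$-complete to decide, for a Boolean formula $\phi(x,u)$, whether there is an $x$ for which more than half of the assignments $u$ satisfy $\phi$.
\end{theorem}

\section{First clearing price}
\label{sec:first}
In a parity market $b_{i,0}=\sigma_i\prod_{j\neq i}m_j$, and so
\begin{equation}
 c_1(\bs)=\frac{\prod_j m_j}{N}\sum_{i=1}^N\frac{\sigma_i}{m_i}.
 \label{eq:first}
\end{equation}
We describe a player by a signed \emph{weight} $w_i$ with $|w_i|=1/m_i$.
Let $\xi_i=1$ if $\sigma_i=\sgn w_i$, and $\xi_i=0$ otherwise.
Then the first price discloses exactly the subset sum $\sum_i\xi_iw_i$, and
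\begin{equation}
 \mathcal{P}(\bs)\propto\prod_i r(w_i)^{\xi_i},\qquad r(w)=\frac{w+1}{w-1}.
 \label{eq:odds}
\end{equation}
Note that $r(-w)=1/r(w)$ and $r(r(w))=w$.

Packing many equations into one subset sum is classical \cite{Kar1972}.
The obstacle here is that the weights also determine the prior, and that an error in the posterior, however small, can leak information through the next price.
Unwanted likelihood factors must likewise be canceled in Ref.~\cite{HJMRb}, where this is done by separately observed agents.
We have only one price, so we look for groups of players in which the sum of the weights and the product of the odds are prescribed simultaneously.

Let $J\subset(1,\infty)$ be a bounded open interval with rational endpoints.
A \emph{gadget in $J$} of size $k$ and odds $R$ is a list of rational functions $w_1,\dots,w_k\in\mathbb{Q}(\delta,W)$, regular at the origin, with the following properties.
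\begin{itemize}
\item[(G1)] All $|w_l(0,0)|$ lie in $J$, and an even number of the $w_l(0,0)$ are positive.
\item[(G2)] $\sum_lw_l=W$ and $\prod_lr(w_l)=R$ identically.
\item[(G3)] $\sum_lv_l\,\partial_\delta w_l(0,0)\neq0$ for every nonconstant $v\in\{-1,0,1\}^k$.
\end{itemize}

\begin{lemma}
\label{lem:gadget}
For every $J$ and every rational $R>0$, there are gadgets in $J$ with odds $R$ of both odd and even size.
A gadget of size $12$, odds $1$ and bounded degree can be computed from $J$ in polynomial time.
\end{lemma}

\begin{proof}
We start with a block of four weights. Put
\begin{gather*}
 V=\frac{1+\lambda\mu}{1-\lambda\mu}-\frac{\lambda\mu Z}{(1-\lambda\mu)(\lambda-\mu)},\\
 q(\lambda,\mu,Z)=\Big(V+(V+1)\lambda,\ V+\frac{V-1}{\lambda},\ -V-(V+1)\mu,\ -V-\frac{V-1}{\mu}\Big).
\end{gather*}
Direct calculation gives $r(q_1)r(q_2)=r(V)$, $r(q_3)r(q_4)=1/r(V)$ and
\[
 \sum_lq_l=\frac{\lambda-\mu}{\lambda\mu}\left\{1+\lambda\mu-V(1-\lambda\mu)\right\}=Z.
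\]
Thus the block has sum $Z$ and odds $1$.
When $Z=0$, its parameters are recovered by
\begin{equation}
 \lambda=\frac{q_1-1}{q_2+1},\qquad \mu=\frac{q_2-1}{q_1+1}.
 \label{eq:inverse}
\end{equation}
Let $p$ and $p'$ be the points one half and two thirds of the way along $J$, so that $1<(p'^2-1)/(p^2-1)<2$.
With $\lambda_0=(p-1)/(p'+1)$ and $\mu_0=(p'-1)/(p+1)$, the map $q$ is regular at $(\lambda_0,\mu_0,0)$ and takes the value $(p,p',-p',-p)$.

Next we find rationals $\omega_1,\dots,\omega_{k-4}$ with $|\omega_l|\in J$, $\sum_l\omega_l=0$ and $\prod_lr(\omega_l)=R$.
We also require at least four distinct absolute values and an even number of positive terms.
For $k=12$ and $R=1$, four pairs $\pm\omega$ suffice.
In general, $\log r$ maps $J$ and $-J$ to opposite open intervals.
Hence for large $n_0$ the product $R$ is attained by $n_0$ negative terms together with $n_0$, or if we prefer $n_0+1$, positive terms.
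Perturb all terms but one to rationals and adjust the last, which is then rational as well.
If the resulting sum is $\Sigma$, append $n_1$ blocks $q(\lambda_0,\mu_0,-\Sigma/n_1)$ with $n_1$ large.
Finally append four or five pairs $\pm\omega$.

For integers $e_1,\dots,e_{k-4},e',e''$ with $\sum_le_l=0$, define
\begin{gather*}
 w_l=r\left(r(\omega_l)(1+\delta)^{e_l}\right)\qquad(l\leq k-4),\\
 (w_{k-3},\dots,w_k)=q\Big(\lambda_0+e'\delta,\ \mu_0+e''\delta,\ W-\sum_{l\leq k-4}w_l\Big).
\end{gather*}
Then (G1) and (G2) hold.
The vector $\dot w=\partial_\delta w(0,0)$ depends linearly on the $k-3$ free integers.
This linear map is injective, because $\dot w_l=-(\omega_l^2-1)e_l/2$ for $l\leq k-4$ and because of Eq.~\eqref{eq:inverse}.

Put $\kappa_l=1/(w_l(0,0)^2-1)$.
Let $\kappa'$ be the part of $\kappa$ on the first $k-4$ coordinates and $\kappa''$ its part on the last four, both extended by zeros.
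Differentiating the total sum and the products of odds of the two parts shows that $\dot w$ is orthogonal to the independent vectors $\bm{1},\kappa',\kappa''$.
By dimension, the vectors $\dot w$ span the orthogonal complement of these three.

Suppose now that $v\in\{-1,0,1\}^k$ is orthogonal to every $\dot w$, so that $v=a_0\bm{1}+a_1\kappa'+a_2\kappa''$.
Since $\kappa$ takes at least four values on the first part, $a_1=0$ and $a_0\in\{-1,0,1\}$.
If $a_2\neq0$, then $a_2\kappa_l\in\{\pm1,\pm2\}$ on the last part.
This is impossible, since the two values of $\kappa$ there have ratio strictly between $1$ and $2$.
Hence $v$ is constant.
Condition (G3) therefore asks us to avoid fewer than $3^k$ hyperplanes, which can be done with free integers in $\{0,\dots,3^k\}$.
\end{proof}

\begin{lemma}
\label{lem:special}
Given $w_1,\dots,w_N\in\mathbb{Q}(\eta)$, regular at $0$, and a rational $\varepsilon>0$, one can compute in polynomial time a rational $\eta_0$ such that $|w_i(\eta_0)-w_i(0)|<\varepsilon$ for all $i$, and such that a sum $\sum_iv_iw_i$ with $v\in\{-1,0,1\}^N$ vanishes at $\eta_0$ only if it vanishes identically.
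\end{lemma}

\begin{proof}
Write $w_i=f_i/f_0$ with integer polynomials and $f_0(0)\neq0$.
Let $H$ be the sum of the absolute values of all their coefficients; it has polynomially many digits.
For $0<\eta\leq1/(2H)$, the lowest-order term of a nonzero polynomial $\sum_iv_if_i$ is larger in absolute value than the sum of its other terms.
Moreover $|f_0(\eta)|\geq1/2$, and hence $|w_i(\eta)-w_i(0)|\leq4H^2\eta$.
Any such $\eta$ below $\varepsilon/(4H^2)$ will do.
\end{proof}

\begin{lemma}
\label{lem:encode}
Let $A$ be an integer matrix with $M$ columns.
For each column $j$, let a gadget in $J_j$ of size $k_j$, odds $R_j$ and bounded degree be given.
In polynomial time one can construct a parity market with $M$ groups of players, where group $j$ has $k_j$ players with $1/m_i\in J_j$.
Each group has two opposite \emph{regular} configurations, labeled $y_j=0$ and $y_j=1$, and the following hold.
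\begin{enumerate}
\item[(i)] Two states have the same first price if and only if they differ only by reversing some regular groups and their labels satisfy $Ay=Ay'$.
(Irregular groups are given the label $0$.)
\item[(ii)] Changing a regular group $j$ from label $0$ to label $1$ multiplies the prior by $R_j$.
The product of the bits of a regular group is $(-1)^{k_jy_j}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Give group $j$ the weights of its gadget at
\begin{equation}
 \delta=\eta^j,\qquad W=W_j=\sum_{i\geq1}A_{ij}\,\eta^{M+i}.
 \label{eq:weights}
\end{equation}
Let $v\in\{-1,0,1\}^N$.
If $v$ has the constant value $\bar v_j$ on group $j$, this group contributes $\bar v_jW_j=O(\eta^{M+1})$ to $\sum_iv_iw_i(\eta)$.
Otherwise, by (G3), it contributes a constant, plus a nonzero multiple of $\eta^j$, plus $O(\eta^{j+1})$.
Looking at the first group of the second kind, we obtain:
\begin{itemize}
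\item[($*$)] The sum $\sum_iv_iw_i(\eta)$ is independent of $\eta$ if and only if $v$ is constant on every group and $A\bar v=0$. In that case the sum is zero.
\end{itemize}
Fix $\eta$ by Lemma \ref{lem:special}, with $\varepsilon$ so small that all weights keep their signs and intervals.
Call group $j$ regular with label $y_j$ if $\xi_i=y_j$ for all its players.
Then (i) is ($*$) applied to $v=\xi-\xi'$, and (ii) follows from Eq.~\eqref{eq:odds}, (G2) and (G1).
\end{proof}

Thus, if all groups are regular with labels $y$, then $\cS^1$ is the set of $0$-$1$ solutions of $A\hat y=Ay$.
The players of group $j$ then know exactly $y_j$, and we call them its \emph{holders}.
When an open interval $I\subset(0,1)$ of biases is prescribed, we take all gadgets in a fixed $J$ whose closure lies in $\{1/m:m\in I\}$.

A first consequence is that Theorem \ref{thm:ueda} depends on more than a common trend.

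\begin{proposition}
\label{prop:false}
For every open interval $I\subset(0,1)$ there are parity markets with biases in $I$ and arbitrarily large $N$ in which, with prior probability $1-e^{-\Omega(N)}$, $c_t=0$ for all $t\geq2$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:encode} with $A=0$ and a fixed gadget of odd size and odds $1$.
The groups are regular independently, each with probability bounded away from $0$.
So at least two of them are regular with probability $1-e^{-\Omega(N)}$.
In that case the labels of the regular groups are independent fair bits on $\cS^1$, and $g$ is their parity up to sign.
Every bid is then $0$ throughout $\cS^1$.
\end{proof}

\section{Equilibrium price}
\label{sec:price}
We begin with the upper bound.

\begin{proposition}
\label{prop:upper}
Given a succinct market, a state $\bs$ and $t\leq N+1$, the price $c_t(\bs)$ is computable in polynomial time with $t$ queries to a $\sP$ oracle.
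In particular, $c_\infty(\bs)$ needs at most $N+1$ queries.
\end{proposition}

\begin{proof}
Suppose that we know the affine functions that represent $c_1,\dots,c_t$ on $\cS^0,\dots,\cS^{t-1}$.
Then membership in $\cS^t$ can be tested in polynomial time.
Hence the total weights of the $4N$ sets $\{\hat{\bs}\in\cS^t:\hat\sigma_i=\pm1,\ g(\hat{\bs})=\pm1\}$ are values of a $\sP$ function.
Their lengths are bounded by a polynomial that does not depend on $t$, and they can be read off as the digits of a single $\sP$ value in a large base.
They determine the next affine function through Eq.~\eqref{eq:bid}.
\end{proof}

There is one further restriction: $c_\infty(\bs)\neq-g(\bs)$, because $\bs\in\cS^N$.
Our first main result says that parity markets meet no other restriction.

\begin{proposition}
\label{prop:universal}
Fix an open interval $I\subset(0,1)$.
Let $s:\{0,1\}^*\to\{1,-1\}$ be computable in polynomial time.
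Let $F:\{0,1\}^*\to\mathbb{Q}\cap[-1,1]$ be computable in polynomial time with $T=T(n)$ queries to a $\sP$ oracle on inputs of length $n$, where $T$ is computable in time polynomial in $n$.
Suppose that $F(x)\neq-s(x)$ for all $x$.
Then, in time polynomial in $n$, one can construct a parity market with biases in $I$, depending only on $n$, and for any given $x\in\{0,1\}^n$ a state $\bs(x)$ at which
\begin{equation}
 g=s(x),\qquad c_2=\dots=c_{T+1}=0,\qquad c_t=F(x)\quad(t\geq T+2).
\end{equation}
\end{proposition}

Announcements that repeat themselves and yet carry information go back to Ref.~\cite{GeaPol1982}.
Here each zero price answers one query.
The states that the players consider possible contain guesses of the answers, and the price removes the wrong guesses.

\begin{proof}
\emph{Step 1: the queries.}
By clocking the algorithm, adding $1$ to every count and padding, we may assume the following for some $L$ polynomial in $n$.
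Given any earlier answers $\beta_1,\dots,\beta_{t-1}\in\{0,\dots,2^L-1\}$, right or wrong, query $t$ asks for the number $f$ of strings in $\{0,1\}^L$ that pass a polynomial-time test.
The all-ones string fails, and $1\leq f\leq2^L-2$.
Given $\beta_1,\dots,\beta_T$, the algorithm outputs integers $P$ and $D$ with $1\leq D<2^L$.
For the right answers, which we call $f_1,\dots,f_T$, we have $P/D=F(x)$.

Define
\[
 \alpha_j(f)=-2^j\quad(0\leq j<L),\qquad\alpha_L(f)=f,\qquad\alpha_{L+1}(f)=2^L-1-f.
\]
These numbers are nonzero, have known signs, and sum to zero.
Each $|\alpha_j(f)|$ is the number of strings $u'\in\{0,1\}^L$ that pass some polynomial-time test.
For $u=(u',u_0)\in\{0,1\}^{L+1}$, put $\epsilon_{t,j}(u)=\sgn\alpha_j$ if $u'$ passes this test, and $\epsilon_{t,j}(u)=(-1)^{u_0}$ otherwise.
The function $\epsilon_{t,j}$ also depends on $x,\beta_1,\dots,\beta_{t-1}$, and
\begin{equation}
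 \sum_u\epsilon_{t,j}(u)=2\alpha_j(f).
 \label{eq:gap}
\end{equation}

\emph{Step 2: records.}
A \emph{record} $z$ consists of a stage $\tau\in\{1,\dots,T+1\}$, an index $j\in\{0,\dots,L+1\}$, two bits $e$ and $a$, guesses $\beta_1,\dots,\beta_T$, bits $\nu_1,\dots,\nu_T$, and a string $u\in\{0,1\}^{L+1}$, which we also read as an integer.
We require $e=0$ if $\tau=1$.
The other requirements and the sign $\chi(z)$ depend on the stage.
\begin{itemize}
\item If $\tau\leq T$, we require $a=1$ and put $\chi=(-1)^{e+\nu_\tau}\epsilon_{\tau,j}(u)$.
\item If $\tau=T+1$, we compute $P$ and $D$ from the guesses.
We require $j=0$, and either $a=0$ and $u=1$, or $a=1$ and $2\leq u\leq2D$.
We put $\chi=(-1)^es(x)$ if $u\leq\max\{1,D+s(x)P\}$, and $\chi=-(-1)^es(x)$ otherwise.
\end{itemize}
For $1\leq t\leq T$, the record has a pattern $\pi_t\in\{0,1\}^{L+2}$, with coordinates numbered from $0$.
If $t=\tau$, it is the unit vector with its $1$ at position $j$.
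If $t=\tau-1$ and $e=1$, it is the unit vector with its $1$ at position $0$.
Otherwise it consists of the $L$ binary digits of $\beta_t$, lowest first, followed by $a$ and $0$.
The \emph{visible bits} are $X_{t,i}=\pi_{t,i}\oplus\nu_t$.
Because the $\alpha_i$ sum to zero,
\[
 \ell_t(z):=\sum_i\alpha_i(f_t)X_{t,i}=(-1)^{\nu_t}\sum_i\alpha_i(f_t)\pi_{t,i}.
\]
This is nonzero in the first two cases, and equals $\pm(af_t-\beta_t)$ in the third.
Let $\cZ_t$ be the set of records with $\ell_1=\dots=\ell_t=0$.
It consists of the records with
\begin{equation}
 \tau>t,\qquad e=0\ \text{ if }\tau=t+1,\qquad\beta_{t'}=af_{t'}\quad(t'\leq t).
 \label{eq:Z}
\end{equation}

\emph{Step 3: covariances.}
Give each $\cZ_t$ the uniform distribution.
It is invariant under flipping any $\nu_{t'}$, so all visible bits are fair.
Thus $C_{t',i}:=\Cov(\chi,X_{t',i})=\frac12\E[\chi(2X_{t',i}-1)]$.
We claim that on $\cZ_{t-1}$, for $1\leq t\leq T$,
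\begin{equation}
 \E[\chi]=0,\qquad C_{t',i}=0\quad(t'\neq t),\qquad C_{t,i}=K_t\,\alpha_i(f_t)\ \text{ with }K_t>0.
 \label{eq:cov}
\end{equation}
In $\sum\chi$, the records of stage $t$ cancel under flipping $\nu_t$, and those of later stages cancel under flipping $e$.
In $\sum\chi(2X_{t',i}-1)$, the records of stage $\tau\neq t'$ cancel under flipping $\nu_{t'}$, and those of stage $\tau=t'>t$ cancel under flipping $e$.
If $\tau=t'=t$, the earlier guesses are right, and the summand is $\epsilon_{t,j}(u)$ for $j=i$ and $-\epsilon_{t,j}(u)$ for $j\neq i$.
By Eq.~\eqref{eq:gap}, its sum over $u$ and $j$ is $4\alpha_i(f_t)$ for each choice of the remaining entries.
This proves Eq.~\eqref{eq:cov}.

On $\cZ_T$ all records have stage $T+1$, so all $C_{t',i}$ vanish.
The integer $u$ is uniform on $\{1,\dots,2D\}$, where $P$ and $D$ now have their right values.
Since $F(x)\neq-s(x)$, we have $1\leq D+s(x)P\leq2D$, and exactly $D+s(x)P$ values of $u$ give $\chi=s(x)$.
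Hence on $\cZ_T$
\begin{equation}
 \E[\chi]=F(x),\qquad C_{t',i}=0\quad\text{for all }t',i.
 \label{eq:final}
\end{equation}

\emph{Step 4: the linear system.}
Encode each record by a unique binary string.
Take a polynomial-size circuit with inputs $(x,z)$ that tests whether $z$ is a record and computes the visible bits and the bit $o$ with $\chi=(-1)^o$.
Build it from half adders and negations, which are described by the equations $y+y'=y_\oplus+2y_\wedge$ and $y+y_\neg=1$.
Requiring the test to succeed, we obtain a system $Gy=b$ with exactly one $0$-$1$ solution for each input $x$ and each record $z$ for $x$.

The holders of these variables would disturb the prices.
We therefore mask all wires with a random bit, an idea familiar from circuits that resist probing \cite{ISW2003}.
Introduce a variable $\rho$ and replace the system by
\[
 G\tilde y=b+(G\bm{1}-2b)\rho,
\]
whose solutions are $\tilde y_l=y_l\oplus\rho$.
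For each visible bit and each input bit, with masked variable $\tilde X$, add three variables subject to
\[
 \rho+\tilde X=X+2Y,\qquad X+Y+Y'=1.
\]
Then $X$ is the unmasked bit, $Y=\rho(1-X)$ and $Y'=(1-\rho)(1-X)$.
For the $i$th input bit, add also the equation $X=x_i$.
The matrix $A$ of the whole system depends only on $n$.
Its solutions correspond bijectively to the pairs $(z,\rho)\in\cZ_0\times\{0,1\}$.

Apply Lemma \ref{lem:encode} with odds $1$ throughout, using a gadget of odd size for $\rho$ and $\tilde o$, and one gadget of size $12$ for all other variables.
Let $\bs(x)$ be the state given by the solution with $\tau=T+1$, $u=1$, and with $\rho$ and all other entries of the record equal to zero.
Then the posterior is uniform on $\cS^1=\cZ_0\times\{0,1\}$, and there $g=(-1)^{\rho+\tilde o}=\chi$.
The true record lies in $\cZ_T$ and has $\chi=s(x)$.

\emph{Step 5: time evolution.}
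Suppose that $\cS^t=\cZ_{t-1}\times\{0,1\}$.
Apart from the triples $X,Y,Y'$ of the visible bits, each single variable is independent of $z$, so its holders bid $\E[\chi]$.
Consider a visible bit with covariance $C$.
The variables $Y$ and $Y'$ have mean $1/4$, variance $3/16$ and covariance $-C/2$ with $\chi$.
By Eq.~\eqref{eq:bid}, one holder each of $X$, $Y$ and $Y'$ together bid
\[
 3\E[\chi]+4C\left(X-\tfrac12\right)-\tfrac83C\left(Y+Y'-\tfrac12\right)=3\E[\chi]+\tfrac{20}{3}C\left(X-\tfrac12\right).
\]
Therefore
\[
 c_{t+1}=\E[\chi]+\frac{80}{N}\sum_{t',i}C_{t',i}\left(X_{t',i}-\tfrac12\right).
\]
For $t\leq T$, Eq.~\eqref{eq:cov} shows that $c_{t+1}$ is a positive multiple of $\ell_t$.
It vanishes at the true state, and $\cS^{t+1}=\cZ_t\times\{0,1\}$.
For $t=T+1$, Eq.~\eqref{eq:final} shows that the price is the constant $F(x)$, and the process stops.
\end{proof}

\begin{corollary}
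\label{cor:complete}
The following hold for parity markets with biases in any fixed open interval $I\subset(0,1)$.
\begin{enumerate}
\item[(a)] From any succinct market and any state in its support, one can compute in polynomial time such a parity market and a state with the same true value and the same equilibrium price.
\item[(b)] Deciding whether $c_\infty(\bs)=g(\bs)$ at a given state is $\PsP$-complete.
\item[(c)] Given the prior, the bit of one player and all past prices, it is $\PsP$-hard to compute her next bid with error less than $1/2$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), let $x$ describe the given market and state.
Let $s(x)$ be the true value and $F(x)$ the equilibrium price, with $s=F=1$ on invalid descriptions.
Proposition \ref{prop:upper} shows that Proposition \ref{prop:universal} applies.
Membership in (b) also follows from Proposition \ref{prop:upper}.
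For hardness, take $s=1$ and let $F$ be the indicator function of a language in $\PsP$.
In this market a holder of $\rho$ bids $F(x)$ after seeing the prices $c_1,0,\dots,0$, where $c_1$ is given by Eq.~\eqref{eq:first}.
This proves (c).
\end{proof}

\section{States of constant probability}
\label{sec:constant}
The state $\bs(x)$ is exponentially unlikely, as are the hard signal profiles in Ref.~\cite{HJMRa}.
One might hope that rare states can be ignored.
Our second main result shows that they cannot, because the players' reasoning about them decides what happens at a likely state.

\begin{proposition}
\label{prop:constant}
There is an absolute constant $p_0>0$ with the following property.
For every language $\Lambda\in\PsP$, one can compute from $x$ in polynomial time a parity market, with biases in $(0,1)$, and a state $\bs$ such that $\mathcal{P}(\bs)\geq p_0$, $g(\bs)=1$, and
\[
 c_\infty(\bs)=1\ \text{ if }x\in\Lambda,\qquad c_\infty(\bs)=0\ \text{ if }x\notin\Lambda.
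\]
\end{proposition}

\begin{proof}
Take the linear system of Step 4 for $s=1$ and the indicator function $F$ of $\Lambda$, and let $M$ be its number of variables.
Fix a gadget in $(2,3)$ with odd size $k$ and odds $1$.
Apply Lemma \ref{lem:encode} with this gadget for $\rho$ and $\tilde o$, and with the gadget of size $12$ in $(1,1+1/M)$ for all other variables.
Call the resulting players \emph{old}, and put $\zeta_i=(1-\sigma_i)/2$.
By Eq.~\eqref{eq:first}, the set $\cZ_0\times\{0,1\}$ is defined by an equation $\sum_{\mathrm{old}}\zeta_i/m_i=B$, where $B$ is computed from $\bs(x)$.
We have $B>0$, since this set has more than one element.

Add five \emph{new} groups for variables $d,y_1,y_2,\bar y_1,\bar y_2$ with the equations
\[
 y_1+\bar y_1=d,\qquad y_2+\bar y_2=d.
\]
Use gadgets in $(2,3)$ with odds $1$, of size $k$ for $y_1,y_2$ and of size $12$ for the others.
Form their weights as in Eq.~\eqref{eq:weights}, with a new indeterminate $\eta$, and subtract $B$ from one negative weight in the group of $d$.
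Fix $\eta$ by applying Lemma \ref{lem:special} to these weights together with the constants $1/m_i$ of the old players.

Let $\bs$ be the state in which all old bits are $+1$ and the new groups are regular with $d=\bar y_1=\bar y_2=1$ and $y_1=y_2=0$.
At most $12M$ players have $1/m_i<1+1/M$, and each of them has bit $+1$ with probability at least $1-1/(2M)$.
The remaining $4k+36$ players have $m_i<1/2$.
Hence $\mathcal{P}(\bs)\geq p_0:=2^{-12}\,4^{-4k-36}$.

The first price discloses $\sum_{\mathrm{new}}\xi_iw_i-\sum_{\mathrm{old}}\zeta_i/m_i$.
By ($*$), a state has the same first price as $\bs$ exactly when its new groups are regular, satisfy the two equations, and $\sum_{\mathrm{old}}\zeta_i/m_i=B(1-d)$.
Thus $\cS^1=\mathcal{H}\cup\mathcal{L}_0$, where the two kinds of sets are as follows.
\begin{itemize}
\item The set $\mathcal{H}$ consists of four equally likely states with $d=1$ and all old bits $+1$. On it $g=(-1)^{y_1+y_2}$.
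\item The set $\mathcal{L}_t$ is the copy of $\cZ_t\times\{0,1\}$ with all new labels $0$. Its states are equally likely, and on it $g=\chi$.
\end{itemize}

Suppose that $\cS^t=\mathcal{H}\cup\mathcal{L}_{t-1}$ with $t\leq T$.
Then $g$ has mean zero on both parts.
A player whose bit is independent of $g$ within each part therefore bids $0$.
This leaves the holders of $y\in\{X,Y,Y'\}$ for the visible bits.
For such a holder, $\zeta_i$ is $0$ on $\mathcal{H}$ and is either $y$ or $1-y$ on $\mathcal{L}_{t-1}$.
By Eq.~\eqref{eq:bid}, her bid is $\E[\chi y\mid\mathcal{L}_{t-1}]$ times a factor that is constant on $\mathcal{H}$ and is a strictly increasing affine function of $y$ on $\mathcal{L}_{t-1}$.
Within one round, this factor depends only on her position in the gadget and on whether $y$ has mean $1/2$ or $1/4$ on $\mathcal{L}_{t-1}$.

Since $Y+Y'=1-X$, the $36$ players attached to a visible bit with covariance $C$ bid in total $C(\theta X+\theta')$ on $\mathcal{L}_{t-1}$ and $C\theta''$ on $\mathcal{H}$.
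Here $\theta>0$, $\theta'$ and $\theta''$ are the same for all visible bits.
The covariances in Eq.~\eqref{eq:cov} sum to zero.
Hence the price is $0$ on $\mathcal{H}$ and a positive multiple of $\ell_t$ on $\mathcal{L}_{t-1}$.
By induction, $\cS^{T+1}=\mathcal{H}\cup\mathcal{L}_T$.

If $x\notin\Lambda$, then by Eq.~\eqref{eq:final} the payoff has mean zero on both parts, and every bit is independent of it within each part.
All bids are $0$, and $c_\infty=0$.

If $x\in\Lambda$, then $g=1$ on $\mathcal{L}_T$, so $\E_{T+1}[g]>0$.
The four variables $y\in\{y_1,y_2,\bar y_1,\bar y_2\}$ have the same positive mean and satisfy $\E_{T+1}[gy]=0$.
They therefore have the same slope $\gamma\neq0$ in Eq.~\eqref{eq:bid}.
On $\mathcal{H}$ the price is a constant plus $\gamma(k-12)(y_1+y_2)/N$, and $k\neq12$.
Hence $\bs$ is the only state of $\mathcal{H}$ that survives.
The holders of $d$ now know the state and bid $1$ forever, so $c_\infty=1$ by Theorem \ref{thm:equilibrium}.
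\end{proof}

\section{Appropriate priors}
\label{sec:priors}
We call a prior \emph{appropriate} if $c_\infty(\bs)=g(\bs)$ for all $\bs$.
Our third main result locates the problem of recognizing such priors.
It needs a different construction, because we must now control every value of the first price.

\begin{proposition}
\label{prop:priors}
Deciding whether the prior of a parity market is appropriate is $\coNPPP$-complete.
It remains hard for biases in any fixed open interval $I\subset(0,1)$, and the problem for all succinct markets lies in the same class.
\end{proposition}

\begin{proof}
To refute a prior, guess a state and apply Proposition \ref{prop:upper}.
This proves membership.

For hardness, take a formula $\phi$ as in Theorem \ref{thm:emajsat}, with $u\in\{0,1\}^p$, and put $K=2^p$.
Enlarge $u$ by one bit and add $2^{p-1}-1$ new solutions, so that a strict majority becomes at least $K$ solutions.
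Then append to $x$ an integer bound, and accept only those $u$ that do not exceed it.
As the bound grows, the number of solutions grows in steps of at most one.
We obtain a circuit $\psi(x,u)$ such that some $x$ has exactly $K$ solutions $u$ if $\phi$ is a yes-instance, and every $x$ has fewer than $K$ solutions otherwise.

As in Step 4, let $Gy=b$ have one $0$-$1$ solution for each accepted pair $(x,u)$, and let $y_1,\dots,y_n$ be the variables for $x$.
Introduce further variables $d$, $d_1,\dots,d_p$, $y^*_1,\dots,y^*_n$, and one variable $\bar y_l$ for each $y_l$.
Consider the linear forms
\begin{equation}
 Gy-bd,\qquad y_l+\bar y_l-d,\qquad y_i^*-y_i+\bar y_i,\qquad d_i-d.
 \label{eq:forms}
\end{equation}
Suppose that two $0$-$1$ vectors give the same values of these forms, and that $d=0$ in the first and $d=1$ in the second.
Let $\Delta$ denote the second minus the first.
Then $\Delta y_l+\Delta\bar y_l=1$, so $\Delta y$ is a $0$-$1$ vector.
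It solves $G\Delta y=b$, and hence encodes an accepted pair $(x,u)$, which determines the whole difference.
Moreover $\Delta y_i^*=2x_i-1$, which forces $x_i=1-y_i^*$ in terms of the first vector.
Thus the first vector determines $x$, and the number of possible second vectors is at most the number of solutions $u$ for this $x$.

Let $A$ consist of two disjoint copies of the forms \eqref{eq:forms}, with flags $d$ and $d'$.
Apply Lemma \ref{lem:encode} with odd size for $d$ and $d'$ and even size otherwise, and with odds $1/2$ for the $d_i$ and $d_i'$ and odds $1$ otherwise.
On any level set of the first price,
\[
 g=\pm(-1)^{d+d'},\qquad\mathcal{P}\propto K^{-d-d'}.
\]

Suppose that some $x$ has exactly $K$ solutions.
Take the state in which all groups are regular and, in both copies, all labels are $0$ except for $y_i^*=1-x_i$.
Then $\cS^1$ is a product of two sets.
Each has one element with $d=0$, and $K$ elements with $d=1$ of relative weight $1/K$.
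So $d$ and $d'$ are independent fair bits.
Every player's bit is independent of the other copy, and she bids $0$.
Hence $c_\infty=0$, and the prior is not appropriate.

Suppose instead that every $x$ has fewer than $K$ solutions, and that at some state $g$ is not constant on $\cS^N$.
Each of $d$ and $d'$ is constant or is determined by one player's bit, so each is independent of $g$ by Theorem \ref{thm:equilibrium}.
Conditioning on $d=d'$ gives $\E_N[d]=\E_N[d']$.
Conditioning on $d\neq d'$ gives $\E_N[d]+\E_N[d']=1$.
Both means are therefore $1/2$, also conditionally on $d=d'$.
So the events $d=d'=0$ and $d=d'=1$ have the same positive probability, and the second event contains at least $K^2$ states.
Comparing these states with one state of the first event, in each copy separately, shows that there are at most $(K-1)^2$ of them.
This is a contradiction.
Hence $g$ is always constant on $\cS^N$, and the prior is appropriate.
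\end{proof}

By Toda's theorem \cite{Tod1991}, the polynomial hierarchy is contained in $\PsP$.
If the appropriate priors could be recognized at any level of that hierarchy, it would therefore collapse.

\section{Discussion}
\label{sec:discussion}
Up to two rounds, a round of trade in the distributed information market is worth exactly one query to a $\sP$ oracle.
Complicated securities and correlated information add nothing to this power, because the first price of a parity market can create the correlations that are needed.
The power comes from averaging.
If the individual bids of a parity market were published, their signs would disclose all bits in the first round.

The results bear on two problems raised in Ref.~\cite{Ued2020}.
Proposition \ref{prop:priors} shows that the set of appropriate priors is intractable even when $g^{-1}(1)$ and $g^{-1}(-1)$ are as regular as they are for parity.
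Proposition \ref{prop:constant} limits what boundedly rational players can imitate.
Unless $\mathrm{P}=\PsP$, no deterministic polynomial-time trading process comes within less than $1/2$ of the Bayesian equilibrium price with probability above $1-p_0$ in every parity market.

Our priors are specially constructed.
When the numbers $1/m_i$ have distinct subset sums, which holds off finitely many hypersurfaces, Eq.~\eqref{eq:first} shows that the first price determines the state.
The constructions also use exponentially small price differences, and the constant $p_0$ is tiny.
We do not know whether $p_0$ can be brought close to $1$, or how much of the power survives when prices are rounded to $O(\log N)$ digits.

\end{document}
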